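\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Maximizing Deviation Measures in Tropical Mathematics: A Direct Solution and the Exact Threshold of Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\med}{\operatorname{med}}

\begin{document}

\maketitle

\begin{abstract}
We consider the problem of maximizing the spread of the components of a max-plus product $\bm{A}\otimes\bm{x}$, where $\bm{A}$ has $m$ rows. In project scheduling these components are the completion times of activities. When spread means range, an exact closed-form solution is known. We determine the approximability of the problem, including the leading constant, for the standard deviation, the mean difference, and every other law-invariant deviation measure $\Phi$ bounded by an $L_{p}$ norm with $p<\infty$. A direct solution, built from the column medians of $\bm{A}$ and independent Gumbel variables, is within a factor $(\kappa+o(1))\ln m$ of the optimum. Here $\kappa$ is the largest value of $\Phi$ on a zero-one variable divided by its value on a Gumbel variable. No polynomial-time algorithm attains the factor $(\kappa-\varepsilon)\ln m$ unless NP has randomized algorithms with running time $N^{O(\log\log\log N)}$. The threshold is $\frac{\sqrt{6}}{2\pi}\ln m$ for the standard deviation and $\frac{1}{4}\log_{2}m$ for the mean difference.
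\\

\textbf{Key-Words:} tropical mathematics, optimization problem, deviation measure, hardness of approximation, Gumbel distribution, project scheduling.
\\

\textbf{MSC (2020):} 15A80, 68Q17, 68W25, 90C26, 90B35
\end{abstract}

\section{Introduction}

Tropical optimization studies extremal problems written in terms of idempotent semifields. One of its main aims is to obtain direct solutions, given by explicit formulas in the data \cite{Butkovic2010,Krivulin2014}. Many of its problems come from scheduling, where precedence relations become linear in max-plus algebra.

Butkovi\v{c} and Tam \cite{ButkovicTam2009} and Krivulin \cite{Krivulin2013,Krivulin2015} maximize the span seminorm, or range, over the image of a max-plus matrix. The paper \cite{Krivulin2013} finds the maximum and all optimal vectors in closed form. Its motivation is that a resource cannot serve all activities at once, so their completion times should be spread out. The range, however, depends on two activities only. A schedule of maximum range may complete all activities but one at the same instant. It is therefore natural to ask what can be done for criteria, such as the variance, that take all activities into account.

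Related questions have been studied for Lipschitz functions on a finite metric space, which form the image of a special max-plus matrix. The largest variance of such a function is the spread constant of Alon, Boppana and Spencer \cite{Alon1998}, and its weighted version is NP-hard to compute \cite{Farhadi2020}. The largest mean difference can be found within a logarithmic factor by the methods of Bourgain \cite{Bourgain1985} and of Leighton and Rao \cite{LeightonRao1999}. For a general matrix, the volume of the associated tropical polytope is hard to approximate \cite{GaubertMacCaig2017}. We know of no published result on approximating the maximum spread for a general matrix and a criterion other than the range.

In this paper, we settle the question for a large class of criteria. We give one direct solution for the whole class, and show that it is within a factor $(\kappa+o(1))\ln m$ of the optimum, where $m$ is the number of completion times and $\kappa$ is an explicit constant of the criterion. We then prove that no polynomial-time algorithm can reduce this constant. The statement has the same form as Feige's threshold $\ln n$ for set cover \cite{Feige1998}. Like that theorem, it rests on the assumption that NP has no slightly superpolynomial algorithms, which in our case may be randomized. Under the weaker assumption $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we exclude only constant factors.

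Both bounds come from a classical fact: a max-plus linear form in independent Gumbel variables is again a Gumbel variable (see, e.g., \cite{Yellott1977}). Random shifts of a similar kind are used to decompose graphs in \cite{Miller2013}. The hardness proof relies on the PCP theorem \cite{AroraSafra1998,Arora1998}, parallel repetition \cite{Raz1998}, and the smooth games of Khot \cite{Khot2002}. It also uses the sampling of tuples of tests from \cite{Zuckerman1996}. Testing labels against subsets goes back to \cite{Lund1994}, and subsets of geometrically varying density appear in \cite{GuruswamiLee2017}. What is new is a matrix that encodes a Boolean formula so that, in the negative case, no vector in its image is noticeably more spread out than a Gumbel variable.

The remaining sections proceed as follows. Section~\ref{S-Me} describes the scheduling problems. Section~\ref{S-Pdr} defines the criteria and collects the known results that we need. The main theorem is stated in Section~\ref{S-Op}, where the direct solution is also analyzed. Section~\ref{S-Ha} proves the matching hardness bound, and Section~\ref{S-Aps} returns to scheduling and gives an example.

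\section{Motivating examples}\label{S-Me}

Consider a project with initiation times $x_{1},\ldots,x_{n}$, which are to be chosen, and completion times $y_{1},\ldots,y_{m}$. Let $a_{ij}$ be the least time lag between initiation $j$ and completion $i$. If every completion occurs as early as these start-finish constraints allow, then
$$
y_{i}=\max_{1\leq j\leq n}(a_{ij}+x_{j}),
\qquad
i=1,\ldots,m.
$$
The initiation times may also be subject to start-start constraints
$$
c_{ij}+x_{j}\leq x_{i},
\qquad
i,j=1,\ldots,n.
$$

The problems solved in \cite{Krivulin2013} maximize $\max_{i}y_{i}-\min_{i}y_{i}$, or the same function of the initiation times. We keep the constraints and change the objective. Our main examples are the standard deviation and the mean difference
$$
\Big(\frac{1}{m}\sum_{i=1}^{m}(y_{i}-\bar{y})^{2}\Big)^{1/2},
\qquad
\frac{1}{m^{2}}\sum_{i=1}^{m}\sum_{l=1}^{m}|y_{i}-y_{l}|,
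$$
where $\bar{y}$ is the arithmetic mean. The second criterion is the average time between two completions, whereas the range is the longest such time.

\section{Preliminary definitions and results}\label{S-Pdr}

\subsection{Matrix algebra}

We write $\bm{A}\otimes\bm{x}$ for the vector with components $\max_{j}(a_{ij}+x_{j})$, and use the same sign for the corresponding product of matrices. All other operations have their ordinary meaning. The columns of $\bm{A}$ are denoted by $\bm{a}_{j}$, and a scalar added to a vector is added to each component.

If $\bm{A}$ has finite entries, it does no harm to allow some, but not all, components of $\bm{x}$ to be $-\infty$. They can be replaced by sufficiently small real numbers without changing $\bm{A}\otimes\bm{x}$.

Let $\bm{C}$ be a square matrix of order $n$ over $\mathbb{R}\cup\{-\infty\}$ whose digraph has no cycle of positive weight. Let $\bm{C}^{\ast}$ be the entrywise maximum of its max-plus powers with exponents $0,\ldots,n-1$. The real solutions of $\bm{C}\otimes\bm{x}\leq\bm{x}$ are then exactly the vectors $\bm{C}^{\ast}\otimes\bm{u}$ with $\bm{u}\in\mathbb{R}^{n}$ \cite{Butkovic2010,Krivulin2013}.

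\subsection{Deviation measures}

Let $\mathcal{G}$ be a family of concave functions on $[0,1]$, not all zero. Suppose that there are constants $K,\alpha>0$ such that every $g\in\mathcal{G}$ satisfies
\begin{equation}
g(0)=g(1)=0,
\qquad
|g(s)-g(s')|\leq K|s-s'|^{\alpha}.
\label{E-Holder}
\end{equation}
For a random variable $Y$ with distribution function $F_{Y}$, we put
\begin{equation}
\Phi(Y)=\sup_{g\in\mathcal{G}}\int_{-\infty}^{\infty}g(F_{Y}(t))\,dt,
\label{E-Phi}
\end{equation}
and call $\Phi$ a \emph{deviation measure}. A vector $\bm{y}\in\mathbb{R}^{m}$ is identified with its uniformly chosen component. Thus $F_{\bm{y}}(t)$ is the fraction of components that do not exceed $t$. The median $\med\bm{y}$ is the least $t$ with $F_{\bm{y}}(t)\geq1/2$.

The mean difference corresponds to the single function $2s(1-s)$. The standard deviation corresponds to all concave $g$ that vanish at the endpoints and have $\int_{0}^{1}g'(s)^{2}ds\leq1$.

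More generally, take any nonzero sublinear functional that depends only on the law of $Y$, is unchanged by adding constants, and is bounded by a multiple of the $L_{p}$ norm for some $p<\infty$. It is a supremum of integrals of the quantile function of $Y$ against nondecreasing functions $f$ with zero mean and bounded dual norm \cite{Rockafellar2006,Grechuk2009}. With $g(s)=-\int_{0}^{s}f$, it takes the form \eqref{E-Phi} with $\alpha=1/p$. The range corresponds to $g=1$ on $(0,1)$ and violates \eqref{E-Holder}.

Our proofs use only definition \eqref{E-Phi}. We assume that $\Phi(\bm{y})$ can be computed to any accuracy $\varepsilon$ in time polynomial in $1/\varepsilon$ and the size of $\bm{y}$. For a vector with sorted components, the integral in \eqref{E-Phi} equals $\sum_{i}g(i/m)(y_{i+1}-y_{i})$. Summation by parts shows that changing each component by at most $\varepsilon$ changes $\Phi$ by at most $2K\varepsilon$. We may therefore ignore the rounding of real numbers.

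A \emph{Gumbel variable} $G$ has distribution function $\exp(-e^{-t})$. The constants associated with $\Phi$ are
\begin{equation}
\phi=\sup_{g\in\mathcal{G}}\max_{0\leq s\leq1}g(s),
\qquad
\gamma=\Phi(G),
\qquad
\kappa=\phi/\gamma.
\label{E-kappa}
\end{equation}
The number $\phi$ is the largest value of $\Phi$ on zero-one variables. A change of variables gives
\begin{equation}
\gamma
=\sup_{g\in\mathcal{G}}\int_{0}^{\infty}g(e^{-\theta})\frac{d\theta}{\theta}
=\sup_{g\in\mathcal{G}}\int_{0}^{1}\frac{g(s)}{\psi(s)}\,ds,
\qquad
\psi(s)=s\ln(1/s).
\label{E-gamma}
\end{equation}
By \eqref{E-Holder}, all three constants are positive and finite. Finally, concavity yields
\begin{equation}
g(s')\geq g(s)\min\Big\{\frac{s'}{s},\frac{1-s'}{1-s}\Big\},
\qquad
0<s<1,\quad 0\leq s'\leq1.
\label{I-concave}
\end{equation}

\subsection{Empirical distributions}

We use the Vapnik--Chervonenkis inequality for orthants \cite[Theorem~12.5]{Devroye1996}. Take $m$ independent copies of a random vector $(h_{e})$ with $D$ components. Except with probability
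\begin{equation}
8(m+1)^{D}\exp(-m\varepsilon^{2}/32),
\label{E-VC}
\end{equation}
every event of the form $\{h_{e}\leq t_{e}\text{ for all }e\}$ has a sample frequency within $\varepsilon$ of its probability.

\subsection{Two-player games}

Consider a 3-CNF formula with $N$ clauses, each on three distinct variables. In the clause-variable game, one player receives a uniformly chosen clause and names an assignment of its variables that satisfies it. The other receives a uniformly chosen variable of that clause and names its value. They win if the answers agree. The PCP theorem \cite{AroraSafra1998,Arora1998} and the parallel repetition theorem \cite{Raz1998} give the following result.

\begin{theorem}\label{T-PCP}
There is an integer $b$ for which it is NP-hard to distinguish satisfiable formulas from formulas with the following property: for every $t\geq1$, the players win $bt$ independent copies of the game, played in parallel, with probability at most $2^{-t}$.
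\end{theorem}

We call formulas of the second kind \emph{negative}. Following \cite{Khot2002}, we define a game $\Gamma(J,t)$ for integers $J,t\geq1$. The first question $u$ is a uniformly chosen sequence of $Jbt$ clauses, divided into $bt$ groups of $J$. To form the second question $v$, we choose one clause uniformly in each group and replace it by a uniformly chosen variable of that clause. The resulting probabilities are denoted by $P(u)$, $P(v)$ and $P(v\mid u)$.

An answer to a question gives a satisfying assignment at each position that holds a clause, and a bit at each position that holds a variable. No consistency between positions is required. An answer $a$ to $u$ restricts to an answer $\pi_{uv}(a)$ to $v$, and the players win if the second answer is the restriction of the first.

A \emph{rule} assigns to each $u$ a random, possibly empty, set $\mathcal{A}$ of answers. The set is independent of $v$ given $u$.

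\begin{lemma}\label{L-game}
Fix a negative formula and a rule in $\Gamma(J,t)$. Let $S=\pi_{uv}(\mathcal{A})$, and let $S'$ be a conditionally independent copy of $S$ given $v$. Then the following statements are true:
\begin{enumerate}
\item If $|\mathcal{A}|\leq1$ always, then $\Pr\{S\cap S'\ne\emptyset\}\leq2^{-t}$.
\item For every integer $L\geq1$,
$$
\Pr\{S\cap S'\ne\emptyset,\ |S|\leq L,\ |S'|\leq L\}\leq L^{2}(2^{-t}+1/J).
$$
\end{enumerate}
\end{lemma}
\begin{proof}
Once we condition on the replaced positions and on the clauses at all other positions, the game becomes that of Theorem~\ref{T-PCP}. Hence it is won with probability at most $2^{-t}$.

Let the first player draw $\mathcal{A}$, let the second draw $S'$, and let each name a uniformly chosen element of the set drawn, or any answer if it is empty. It follows that the event $\{S\cap S'\ne\emptyset,\ |\mathcal{A}|\leq L,\ |S'|\leq L\}$ has probability at most $L^{2}2^{-t}$. With $L=1$, this proves the first statement.

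Two distinct answers to $u$ have the same restriction with probability at most $1/J$. Applying this to all pairs among $L+1$ elements of $\mathcal{A}$, we get $\Pr\{|\mathcal{A}|>L,\ |S|\leq L\}\leq L^{2}/J$. The second statement follows.
\end{proof}

\section{Optimization problem}\label{S-Op}

Fix a deviation measure $\Phi$. Given a matrix $\bm{A}\in\mathbb{R}^{m\times n}$, the problem is to find $\bm{x}\in\mathbb{R}^{n}$ to
\begin{equation}
\text{maximize}\quad\Phi(\bm{A}\otimes\bm{x}).
\label{P-main}
\end{equation}
We denote the optimal value by $\Delta$. A randomized algorithm \emph{has ratio} $r$ if the expected value of its solution is at least $\Delta/r$.

\subsection{The main result}

We center the columns at their medians and take their componentwise maximum:
$$
\bm{b}_{j}=\bm{a}_{j}-\med\bm{a}_{j},
\qquad
\bm{h}=\max_{1\leq j\leq n}\bm{b}_{j},
\qquad
d=\med\bm{h}\geq0.
$$
For each row $i$ we select one index $j$ with $b_{ij}=h_{i}$, and let $R$ be the set of selected indices. Then $|R|\leq m$. For $\ln m>9$, we put
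$$
\eta=(\ln m)^{-1/2},
\qquad
\beta=(1-3\eta)\,d/\ln m.
$$
The \emph{direct solution} is the best of the following $n+2$ vectors, where the $G_{j}$ are independent Gumbel variables:
\begin{align}
&x_{k}=0,\qquad x_{j}=-\infty\ \ (j\ne k),\qquad\text{for each }k=1,\ldots,n;
\label{E-x1}
\\
&x_{j}=-\med\bm{a}_{j}\ \ (j=1,\ldots,n);
\label{E-x2}
\\
&x_{j}=-\med\bm{a}_{j}+\beta G_{j}\ \ (j\in R),\qquad x_{j}=-\infty\ \ (j\notin R).
\label{E-x3}
\end{align}
The vectors \eqref{E-x1} produce the columns of $\bm{A}$, one of which maximizes the range \cite{Krivulin2013}. The vector \eqref{E-x2} produces $\bm{h}$. For smaller $m$, we omit \eqref{E-x3}.

\begin{theorem}\label{T-main}
Let $\Phi$ be a deviation measure and $\kappa$ be given by \eqref{E-kappa}. Then the following statements are true:
\begin{enumerate}
\item The direct solution of problem \eqref{P-main} has ratio $(\kappa+o(1))\ln m$ as $m\to\infty$, uniformly in $n$ and $\bm{A}$.
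\item If, for some $\varepsilon\in(0,\kappa)$, a randomized polynomial-time algorithm has ratio $(\kappa-\varepsilon)\ln m$ for all large $m$, then
$$
\mathrm{NP}\subseteq\mathrm{BPTIME}\big(N^{O(\log\log\log N)}\big).
$$
\end{enumerate}
\end{theorem}

We prove the first statement now and the second in Section~\ref{S-Ha}.

\subsection{Analysis of the direct solution}

Let $V=\max\{\Phi(\bm{a}_{1}),\ldots,\Phi(\bm{a}_{n}),\Phi(\bm{h})\}$ be the best value given by \eqref{E-x1} and \eqref{E-x2}. We begin with an upper bound for the objective function.

\begin{lemma}\label{L-upper}
The optimal value satisfies $\Delta\leq\phi d+4V$.
\end{lemma}
\begin{proof}
Up to an additive constant, every vector $\bm{y}=\bm{A}\otimes\bm{x}$ has the form $\max_{j}(\bm{b}_{j}+z_{j})$ with $\max_{j}z_{j}=z_{k}=0$ for some $k$. Then $\bm{b}_{k}\leq\bm{y}\leq\bm{h}$.

For $t<0$ we have $F_{\bm{y}}(t)\leq F_{\bm{b}_{k}}(t)\leq1/2$, so \eqref{I-concave} gives $g(F_{\bm{y}}(t))\leq2g(F_{\bm{b}_{k}}(t))$. For $t\geq d$ we have $F_{\bm{y}}(t)\geq F_{\bm{h}}(t)\geq1/2$, and in the same way $g(F_{\bm{y}}(t))\leq2g(F_{\bm{h}}(t))$. On $[0,d)$ the integrand is at most $\phi$. Integration over $t$ completes the proof.
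\end{proof}

\begin{lemma}\label{L-lower}
Suppose that $V<\gamma d/\ln m$. Let $\bm{y}=\bm{A}\otimes\bm{x}$, where $\bm{x}$ is given by \eqref{E-x3}. Then $\E\Phi(\bm{y})\geq(1-o(1))\gamma d/\ln m$.
\end{lemma}
\begin{proof}
We first show that two typical rows depend on different variables $G_{j}$. We then deduce that $F_{\bm{y}}$ is close to its expectation, and compare the latter with the Gumbel law.

By \eqref{I-concave}, we have $g(s')\geq g(s)\min\{s',1-s'\}$. Hence every $\bm{z}\in\mathbb{R}^{m}$ satisfies
$$
\Phi(\bm{z})\geq\frac{\phi}{m}\sum_{i=1}^{m}|z_{i}-\med\bm{z}|.
$$
Since $V/\phi<\eta^{2}d/\kappa$, Markov's inequality gives two estimates. For each $j$, at most a fraction $\eta/\kappa$ of the rows $l$ have $b_{lj}>\eta d$. Also, at most a fraction $\eta/\kappa$ of the rows have $h_{l}<(1-\eta)d$.

For each row $i$, define a probability distribution on $R$ by
$$
p_{ij}=e^{b_{ij}/\beta}\Big/\sum_{k\in R}e^{b_{ik}/\beta},
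$$
and put $o_{il}=\sum_{j\in R}\min\{p_{ij},p_{lj}\}\leq1$. If $h_{l}\geq(1-\eta)d$, the indices $j$ with $b_{lj}\leq\eta d$ have total weight $\sum p_{lj}$ at most $me^{-(1-2\eta)d/\beta}\leq m^{-\eta}$. For such $l$, the number $o_{il}$ is at most $m^{-\eta}$ plus the sum of $p_{ij}$ over those $j$ with $b_{lj}>\eta d$. Averaging and using both estimates, we get
\begin{equation}
\frac{1}{m^{2}}\sum_{i,l}o_{il}\leq\tau^{4},
\qquad\text{where}\quad
\tau=(m^{-\eta}+2\eta/\kappa)^{1/4}=o(1).
\label{I-overlap}
\end{equation}

Fix $t$ and put $\lambda_{i}=\sum_{j\in R}e^{(b_{ij}-t)/\beta}$. Independence of the $G_{j}$ yields
$$
\Pr\{y_{i}\leq t\}=e^{-\lambda_{i}},
\qquad
\Pr\{y_{i}\leq t,\ y_{l}\leq t\}=e^{-\lambda_{i}-\lambda_{l}+\mu},
$$
where $\mu=\sum_{j}\min\{\lambda_{i}p_{ij},\lambda_{l}p_{lj}\}$. Let $\lambda=\max\{\lambda_{i},\lambda_{l}\}$. Then $\mu\leq\lambda o_{il}$, and the joint probability is at most $e^{-\lambda}$. The covariance of the indicators of the two events is therefore at most
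$$
e^{-\lambda}(1-e^{-\mu})\leq\lambda e^{-\lambda}o_{il}\leq o_{il}.
$$
By \eqref{I-overlap}, the variance of $F_{\bm{y}}(t)$ is at most $\tau^{4}$.

Let $F(t)=\E F_{\bm{y}}(t)=m^{-1}\sum_{i}e^{-\lambda_{i}}$. If $\tau\leq F(t)\leq1-\tau$, then \eqref{I-concave} gives
$$
\E g(F_{\bm{y}}(t))
\geq
g(F(t))\Big(1-\frac{\E|F_{\bm{y}}(t)-F(t)|}{\tau}\Big)
\geq
(1-\tau)g(F(t)).
$$
The function $F$ increases smoothly from $0$ to $1$. Since $\psi$ is concave,
$$
F'(t)=\frac{1}{\beta m}\sum_{i=1}^{m}\psi(e^{-\lambda_{i}})\leq\frac{\psi(F(t))}{\beta}.
$$
The substitution $s=F(t)$ now shows that, for every $g\in\mathcal{G}$,
$$
\E\Phi(\bm{y})\geq(1-\tau)\beta\int_{\tau}^{1-\tau}\frac{g(s)}{\psi(s)}\,ds.
$$
By \eqref{E-gamma}, the supremum of the last integral over $g$ tends to $\gamma$ as $\tau\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-main}, statement 1]
If $V\geq\gamma d/\ln m$, Lemma~\ref{L-upper} gives $\Delta\leq(\kappa\ln m+4)V$. Otherwise it gives $\Delta\leq(1+o(1))\phi d$, and Lemma~\ref{L-lower} applies.
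\end{proof}

\subsection{Particular cases}

For the standard deviation, $\phi=1/2$ and $\gamma=\pi/\sqrt{6}$. For the mean difference, $\phi=1/2$ and $\gamma=2\int_{0}^{\infty}(e^{-\theta}-e^{-2\theta})\,d\theta/\theta=2\ln2$.

\begin{corollary}\label{C-cases}
In the sense of Theorem~\ref{T-main}, the threshold of approximation is $\frac{\sqrt{6}}{2\pi}\ln m$ for the standard deviation and $\frac{1}{4}\log_{2}m$ for the mean difference.
\end{corollary}

For the criterion $(m^{-2}\sum_{i,l}|y_{i}-y_{l}|^{p})^{1/p}$ with fixed $p\geq1$, we have $\phi=2^{-1/p}$. The constant $\gamma$ is the $L_{p}$ norm of a standard logistic variable, which is the difference of two independent Gumbel variables. As $p\to\infty$, the criterion tends to the range, and $\kappa\sim e/p$ tends to zero.

\section{Hardness of approximation}\label{S-Ha}

The second statement of Theorem~\ref{T-main} will follow from this reduction.

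\begin{theorem}\label{T-gap}
Let $\Phi$ be a deviation measure and $\varepsilon\in(0,1)$. There is a randomized algorithm that turns a formula with $N$ clauses into a matrix with $m=N^{O(\log\log\log N)}$ rows, where $m\geq N$, in time $m^{O(1)}$. With probability $1-o(1)$, the following statements are true:
\begin{enumerate}
\item If the formula is satisfiable, then $\Delta\geq(1-\varepsilon)\phi\ln m$.
\item If the formula is negative, then $\Delta\leq(1+\varepsilon)\gamma$.
\end{enumerate}
\end{theorem}

A column of the matrix will be an answer to a long sequence of clauses, and a row will be a random collection of tests on answers. Answers taken from a satisfying assignment are consistent, so they raise a constant fraction of the rows very high and leave the others at zero. For a negative formula, the answers necessarily disagree, and they raise almost all rows to about the same level. The main difficulty is that a vector $\bm{x}$ may use many answers to the same question, with arbitrary weights.

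\subsection{Parameters and bundles}

Choose $g_{0}\in\mathcal{G}$ and $\lambda>0$ with $g_{0}(e^{-\lambda})>(1-\varepsilon/4)\phi$. Let $I\geq8$ be a large integer that depends only on $\Phi$, $\varepsilon$ and $\lambda$. The symbol $o(1)$ refers to $N\to\infty$ with $I$ fixed. Put
$$
\zeta=4^{-I},
\qquad
T=\lceil2\log_{2}\ln\ln N\rceil,
$$
and assume that $N$ is large, so that in particular $T>I$.

The construction has \emph{layers} $i=1,\ldots,T$. Each has a game $\Gamma_{i}$, a density $\delta_{i}$, a rate $\rho_{i}$ and a weight $c_{i}$:
$$
\begin{array}{c|cccc}
&\Gamma_{i}&\delta_{i}&\rho_{i}&c_{i}
\\
\hline
1\leq i\leq I&\Gamma(2^{4I+1},4I+1)&2^{-i}&\lambda2^{i}/I&(I+1-i)/I
\\
I<i\leq T&\Gamma(1,8i)&2^{-4i}&2^{3i}&2^{-4i}
\end{array}
$$
The first $I$ layers produce the Gumbel law, and the others control the lower tail. Let $q_{i}$ be the number of clauses in a first question of $\Gamma_{i}$, and put
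$$
q=\max_{i}q_{i}=O(T),
\qquad
Z=N^{q},
\qquad
M=Z^{I},
\qquad
m=Z^{I+2}.
$$

We draw $M$ independent \emph{bundles}. Each is a sequence of $k=\lceil C\ln M\rceil$ independent uniform clauses, where $C\geq1$ is a constant chosen below. For each $i$, we cut from a bundle $k_{i}=\lfloor k/q_{i}\rfloor\geq k/(2q_{i})$ consecutive disjoint \emph{$i$-blocks} of length $q_{i}$. These are independent first questions of $\Gamma_{i}$.

Suppose that the bundles $B$ are given weights $\omega_{B}\in[0,1]$ with sum $\Omega>0$. We denote by $\nu_{i}$ the law of a uniformly chosen $i$-block of a bundle selected with probability $\omega_{B}/\Omega$.

\begin{lemma}\label{L-bundles}
If $C$ is large enough in terms of $I$, then with probability $1-o(1)$ the following inequalities hold for all weights with $\Omega\geq Z^{3/2}$ and all sets $X$ of first questions:
\begin{align}
\nu_{i}(X)&\leq P(X)+\zeta,&&\text{if }i\leq I;
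\label{I-nu1}
\\
\nu_{i}(X)&\leq1/2,&&\text{if }i>I\text{ and }P(X)\leq2^{-i}.
\label{I-nu2}
\end{align}
\end{lemma}
\begin{proof}
Fix $i$ and $X$. Call a bundle atypical if the fraction of its $i$-blocks that lie in $X$ exceeds $P(X)+\zeta/2$ in the first case, or $1/4$ in the second. In the first case, Hoeffding's inequality bounds the probability of this event by $\exp(-k_{i}\zeta^{2}/2)$. In the second case, $q_{i}=8bi$, and the probability is at most
$$
2^{k_{i}}2^{-ik_{i}/4}\leq2^{-ik_{i}/8}\leq2^{-k/(128b)}.
$$
We choose $C$ so that both bounds are at most $1/M$.

The probability that $Z$ or more bundles are atypical is then at most $\binom{M}{Z}M^{-Z}\leq1/Z!$. There are at most $T2^{Z}$ pairs $(i,X)$. Hence, with probability $1-o(1)$, every pair has fewer than $Z$ atypical bundles. Their share of the total weight is at most $Z^{-1/2}\leq\zeta/2$, which gives both inequalities.
\end{proof}

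From now on we fix bundles that have this property.

\subsection{Construction of the matrix}

A \emph{column} is a bundle together with a satisfying assignment for each of its $k$ clauses. Thus there are $n=7^{k}M=m^{O(1)}$ columns. An \emph{atom} is a tuple $e=(i,B,l,a)$, where $a$ is an answer to the $l$th $i$-block of the bundle $B$. We write $e\in j$ if column $j$ belongs to $B$ and gives this block the answer $a$. The number of atoms is at most $TMk7^{q}\leq MZ$.

The $m$ rows are drawn independently. To draw one row, we generate for each layer $i$ a Poisson number of \emph{probes}, with mean $\rho_{i}$. A probe of layer $i$ consists of:
\begin{itemize}
\item a second question $v$ of $\Gamma_{i}$, drawn with probability $P(v)$;
\item a set $H$ that contains each answer to $v$ with probability $\delta_{i}$;
\item Gumbel variables $G_{B,l}$ for all bundles $B$ and all $l=1,\ldots,k_{i}$.
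\end{itemize}
All these choices are independent. Let $e=(i,B,l,a)$ be an atom with block $u$. A probe of layer $i$ \emph{accepts} $e$ if $P(v\mid u)>0$ and $\pi_{uv}(a)\in H$. It then offers $e$ the value
$$
G_{B,l}+\ln\frac{c_{i}P(v\mid u)}{k_{i}Z^{2}P(v)}.
$$
Let $h_{e}$ be the largest value offered to $e$, or $-\infty$ if there is none. The entry of the row in column $j$ is $\max\{0,\max_{e\in j}h_{e}\}$. With probability $1-o(1)$, the whole matrix is generated in time $m^{O(1)}$.

Adding a constant to $\bm{x}$ does not change the objective, so we assume that $\max_{j}x_{j}=0$. With $z_{e}=\max_{j\ni e}x_{j}$, the component of $\bm{A}\otimes\bm{x}$ in a random row is
\begin{equation}
Y=\max\{0,\max_{e}(h_{e}+z_{e})\}.
\label{E-Y}
\end{equation}

To describe the law of $Y$, let $\omega_{B}$ be the largest value of $\exp(x_{j})$ over the columns of $B$. For each layer $i$ we define a random pair $(u,\mathcal{A})$ as follows. Select $B$ with probability $\omega_{B}/\Omega$, select $l$ uniformly, and let $u$ be the $l$th $i$-block of $B$. Select $\xi$ uniformly in $(0,\omega_{B})$, and put
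$$
\mathcal{A}=\{a:\exp(z_{(i,B,l,a)})>\xi\}.
$$
Then $u$ has law $\nu_{i}$, and $\mathcal{A}$ is never empty. Averaging over this pair, we define
$$
w_{i}(v,H)=\E_{u,\mathcal{A}}\Big[\frac{P(v\mid u)}{P(v)}\,\mathbf{1}\{\pi_{uv}(\mathcal{A})\cap H\ne\emptyset\}\Big].
$$
Below, expectations of functions of $w_{i}$ are taken over the pair $(v,H)$ of a probe of layer $i$. Note that $\E w_{i}\leq1$.

\begin{lemma}\label{L-law}
For $s\geq0$ we have $F_{Y}(s)=e^{-\Lambda(\theta)}$, where
$$
\theta=e^{-s}\Omega/Z^{2},
\qquad
\Lambda(\theta)=\sum_{i=1}^{T}\rho_{i}\,\E\big(1-e^{-\theta c_{i}w_{i}}\big).
$$
\end{lemma}
\begin{proof}
Fix the pair $(v,H)$ of a probe of layer $i$. For the $l$th $i$-block $u_{B,l}$ of $B$, let $r_{B,l}$ be the largest value of $\exp(z_{e})$ over its accepted atoms, or zero if there are none. Integrating over $\xi$ gives
$$
w_{i}(v,H)=\frac{1}{\Omega k_{i}}\sum_{B,l}\frac{P(v\mid u_{B,l})}{P(v)}\,r_{B,l}.
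$$
Since the $G_{B,l}$ are independent, the probability that the probe offers no atom $e$ more than $s-z_{e}$ is $\exp(-\theta c_{i}w_{i}(v,H))$. The number of probes that make such an offer is therefore a Poisson variable with mean $\Lambda(\theta)$. It is zero exactly when $Y\leq s$.
\end{proof}

The sum $\sum_{i}\rho_{i}c_{i}$ is bounded by a constant $C'$ that does not depend on $N$. Hence
\begin{equation}
1-F_{Y}(s)\leq\Lambda(\theta)\leq C'e^{-s}\Omega/Z^{2},
\qquad
s\geq0.
\label{I-crude}
\end{equation}

\begin{lemma}\label{L-sample}
With probability $1-o(1)$ over the rows, the following holds uniformly for all $g\in\mathcal{G}$ and all $\bm{x}$ with $\max_{j}x_{j}=0$:
$$
\int_{-\infty}^{\infty}g(F_{\bm{A}\otimes\bm{x}}(s))\,ds=\int_{0}^{3\ln m}g(F_{Y}(s))\,ds+o(1).
$$
\end{lemma}
\begin{proof}
Apply \eqref{I-crude} to $\bm{x}=\bm{0}$. It shows that all entries of $\bm{A}$ lie in $[0,3\ln m]$, except with probability at most $C'M/m^{2}=o(1)$. The components of every $\bm{A}\otimes\bm{x}$ then lie in the same interval.

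By \eqref{E-Y}, the event $Y\leq s$ for $s\geq0$ has the form $\{h_{e}\leq s-z_{e}\text{ for all }e\}$. We use \eqref{E-VC} with $D\leq MZ$, sample size $m=MZ^{2}$ and error $Z^{-1/3}$. With probability $1-o(1)$, the functions $F_{\bm{A}\otimes\bm{x}}$ and $F_{Y}$ differ by at most $Z^{-1/3}$ for all $\bm{x}$. By \eqref{E-Holder}, the integrals differ by at most $3KZ^{-\alpha/3}\ln m=o(1)$.
\end{proof}

\subsection{Satisfiable formulas}

Fix a satisfying assignment. Put $x_{j}=0$ for the column that it induces in each bundle, and $x_{j}=-\infty$ for all other columns. Then $\Omega=M$. If $a_{v}$ is the answer to $v$ given by the assignment, we have
$$
w_{i}(v,H)=f_{i}(v)\mathbf{1}\{a_{v}\in H\},
\qquad
f_{i}(v)=\sum_{u}\nu_{i}(u)\frac{P(v\mid u)}{P(v)}.
$$
It follows that $\Lambda(\theta)\leq\sum_{i}\rho_{i}\delta_{i}\leq\lambda+2^{-I}$ for all $\theta$.

Let $i\leq I$. By \eqref{I-nu1}, the total variation distance between $\nu_{i}$ and $P$ is at most $\zeta$. Hence $\E\max\{0,1-f_{i}\}\leq\zeta$, and $f_{i}\geq1/2$ with probability at least $1-2\zeta$. Since $c_{i}\geq1/I$, we obtain
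$$
\Lambda(\theta)\geq\lambda(1-2\zeta)(1-e^{-I/2}),
\qquad
\theta\geq I^{2}.
$$

Thus $F_{Y}(s)$ is arbitrarily close to $e^{-\lambda}$ on the interval
$$
0\leq s\leq\frac{I-2}{I+2}\ln m-2\ln I,
$$
provided that $I$ is large. By the choice of $g_{0}$ and $\lambda$, for large $I$ and $N$ we get
\begin{equation}
\int_{0}^{3\ln m}g_{0}(F_{Y}(s))\,ds\geq(1-\varepsilon/2)\phi\ln m.
\label{I-yes}
\end{equation}

\subsection{Negative formulas}

For $i\leq I$, a set of $r$ answers meets $H$ with probability $p_{i}(r)=1-(1-2^{-i})^{r}$. The weights $c_{i}$ decrease linearly so that the next inequality holds for sets of every size.

\begin{lemma}\label{L-weights}
For every integer $r\geq0$,
$$
\sum_{i=1}^{I}\rho_{i}c_{i}^{2}p_{i}(r)^{2}\leq\frac{138}{I}\sum_{i=1}^{I}\rho_{i}c_{i}p_{i}(r).
$$
\end{lemma}
\begin{proof}
We may assume that $r\geq1$. Let $j\leq I$ be the largest index with $2^{j-1}\leq r$, and put $D=I+1-j$. For all $i\leq I$ we have $p_{i}(r)\leq\min\{1,2^{j-i}\}$ and $I+1-i\leq D(1+|i-j|)$. The sum on the left is thus at most
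$$
\frac{\lambda2^{j}D^{2}}{I^{3}}\sum_{l\in\mathbb{Z}}(1+|l|)^{2}2^{-|l|}=\frac{23\lambda2^{j}D^{2}}{I^{3}}.
$$
For $i\geq j$ we have $p_{i}(r)\geq1-\exp(-2^{j-1-i})\geq2^{j-i}/3$. The sum on the right is thus at least
$$
\frac{\lambda2^{j}}{3I^{2}}\sum_{i=j}^{I}(I+1-i)\geq\frac{\lambda2^{j}D^{2}}{6I^{2}}.
$$
Comparing the two bounds proves the lemma.
\end{proof}

If $\Lambda$ were linear, then $Y$ would be a shifted Gumbel variable cut off at zero. We show that $\Lambda$ is almost linear until it becomes large, and that it keeps growing afterwards.

\begin{lemma}\label{L-Lambda}
Suppose that the formula is negative, $\Omega\geq Z^{3/2}$, and $I$ is large enough in terms of $\lambda$. Then the following statements are true:
\begin{enumerate}
\item There is a number $\sigma\geq\lambda/2$ such that $|\Lambda(\theta)-\sigma\theta|\leq415I^{-1/2}\sigma\theta$ for $0<\theta\leq\sqrt{I}$.
\item If $I<i\leq T$ and $\theta\geq2^{6i}$, then $\Lambda(\theta)\geq2^{i}/16$.
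\end{enumerate}
\end{lemma}
\begin{proof}
The layers $i\leq I$ share one game and one law of $(u,\mathcal{A})$. We write $\nu$ for the law of $u$, and define a rule in this game. Given $u$, with probability $\min\{1,\nu(u)/P(u)\}$ we draw $\mathcal{A}$ from its conditional law, and otherwise we take the empty set. Let $S$ and $S'$ be as in Lemma~\ref{L-game}, and put
$$
w'_{i}(v,H)=\Pr\{S\cap H\ne\emptyset\mid v,H\}.
$$
By Bayes' formula, $w'_{i}$ is obtained from $w_{i}$ by replacing $\nu(u)$ with $\min\{\nu(u),P(u)\}$. Inequality \eqref{I-nu1} therefore gives
$$
w'_{i}\leq w_{i},
\qquad
\E(w_{i}-w'_{i})\leq\zeta,
\qquad
\Pr\{S=\emptyset\}\leq\zeta.
$$
Since $\E w'_{i}=\E p_{i}(|S|)\geq(1-\zeta)\delta_{i}$, we have
$$
\sigma:=\sum_{i=1}^{I}\rho_{i}c_{i}\E w'_{i}\geq(1-\zeta)\lambda\frac{I+1}{2I}\geq\frac{\lambda}{2}.
$$

The second moment $\E(w'_{i})^{2}$ is the probability that $H$ meets both $S$ and $S'$. We distinguish three cases. If the sets are disjoint, the conditional probability of this event is $p_{i}(|S|)p_{i}(|S'|)$. If one of them has size $r>2^{I}$, then $3p_{i}(r)^{2}\geq3(1-1/e)^{2}>1$. In both cases, the conditional probability is at most $3p_{i}(|S|)^{2}+3p_{i}(|S'|)^{2}$. By Lemma~\ref{L-game} with $L=2^{I}$, the remaining case has probability at most $4^{I}2^{-4I}=\zeta$. Hence
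$$
\E(w'_{i})^{2}\leq6\,\E p_{i}(|S|)^{2}+\zeta.
$$
We have $\zeta\sum_{i\leq I}\rho_{i}\leq\lambda2^{1-I}/I\leq2\sigma/I$, and so Lemma~\ref{L-weights} yields
$$
\sum_{i=1}^{I}\rho_{i}c_{i}^{2}\,\E(w'_{i})^{2}\leq830\,\sigma/I.
$$

We now use the inequalities $t-t^{2}/2\leq1-e^{-t}\leq t$ for $t\geq0$. For the lower bound, we drop the layers $i>I$ and replace $w_{i}$ by $w'_{i}$. For the upper bound, we note that $\sum_{i>I}\rho_{i}c_{i}\leq2^{-I}$. The result is
$$
\sigma\theta(1-415\,\theta/I)\leq\Lambda(\theta)\leq\big(\sigma+(2\lambda+1)2^{-I}\big)\theta.
$$
This proves the first statement when $I$ is large.

Next let $i>I$ and put $r=2^{i}$, so that $\delta_{i}=c_{i}=r^{-4}$ and $\rho_{i}=r^{3}$. The set $X=\{u:\nu_{i}(u)>rP(u)\}$ has $P(X)\leq1/r$, and thus $\nu_{i}(X)\leq1/2$ by \eqref{I-nu2}. We define a rule in $\Gamma_{i}$. Given $u\notin X$, with probability $\nu_{i}(u)/(rP(u))$ we draw $\mathcal{A}$ from its conditional law and keep one of its elements. In all other cases we take the empty set.

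For this rule, put $w'=\Pr\{S\cap H\ne\emptyset\mid v,H\}$. Then
$$
w_{i}\geq rw',
\qquad
\E w'\geq\frac{\delta_{i}}{2r}=\frac{1}{2r^{5}},
\qquad
\E(w')^{2}\leq\delta_{i}^{2}+2^{-8i}=\frac{2}{r^{8}},
$$
where the last bound uses the first statement of Lemma~\ref{L-game}. If $\theta\geq r^{6}$, then $\theta c_{i}w_{i}\geq r^{3}w'/4$. Keeping only layer $i$ in the sum for $\Lambda$, we get
$$
\Lambda(\theta)\geq r^{3}\Big(\frac{r^{3}}{4}\E w'-\frac{r^{6}}{32}\E(w')^{2}\Big)\geq r^{3}\Big(\frac{1}{8r^{2}}-\frac{1}{16r^{2}}\Big)=\frac{r}{16},
$$
which is the second statement.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{T-gap}]
The first statement follows from \eqref{I-yes} and Lemma~\ref{L-sample}. For the second, by the same lemma it suffices to show that a negative formula gives
\begin{equation}
\int_{0}^{\infty}g(F_{Y}(s))\,ds\leq(1+\varepsilon/2)\gamma+o(1),
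\label{I-no}
\end{equation}
uniformly in $g\in\mathcal{G}$ and $\bm{x}$.

If $\Omega<Z^{3/2}$, then \eqref{I-crude} and \eqref{E-Holder} bound the integral by $K(C'Z^{-1/2})^{\alpha}/\alpha=o(1)$. Otherwise Lemma~\ref{L-Lambda} applies. By Lemma~\ref{L-law}, the integral is at most
$$
\int_{0}^{M}g(e^{-\Lambda(\theta)})\frac{d\theta}{\theta}.
$$

Put $\chi=415I^{-1/2}$ and take $I$ so large that $\chi\leq1/2$. For $\theta\leq\sqrt{I}$ we have $|e^{-\Lambda(\theta)}-e^{-\sigma\theta}|\leq\chi\sigma\theta e^{-\sigma\theta/2}$. By \eqref{E-Holder}, \eqref{E-gamma} and the substitution $t=\sigma\theta$, this range contributes at most
$$
\gamma+K\chi^{\alpha}\int_{0}^{\infty}t^{\alpha-1}e^{-\alpha t/2}\,dt.
$$

For $\theta\geq\sqrt{I}$ we use the bound $g(e^{-\Lambda})\leq Ke^{-\alpha\Lambda}$. Since $\Lambda$ is nondecreasing, $\Lambda(\theta)\geq\lambda\sqrt{I}/4$ throughout this range. We cut the range at the points $2^{6i}$ with $I<i\leq T$, and apply the second statement of Lemma~\ref{L-Lambda}. The contribution is at most
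\begin{equation}
6K(I+1)e^{-\alpha\lambda\sqrt{I}/4}
+6K\sum_{i>I}e^{-\alpha2^{i}/16}
+Ke^{-\alpha2^{T}/16}\ln M.
\label{E-tail}
\end{equation}
The last term is $o(1)$, because $2^{T}\geq(\ln\ln N)^{2}$ and $\ln M=O(T\ln N)$. All other error terms are independent of $N$, $g$ and $\bm{x}$, and tend to zero as $I\to\infty$. We choose $I$ to make their sum at most $\varepsilon\gamma/2$, which proves \eqref{I-no}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T-main}, statement 2]
Suppose that an algorithm has ratio $r=(\kappa-\varepsilon)\ln m$. The value of its solution lies in $[0,\Delta]$ and has mean at least $\Delta/r$. For any $\varepsilon'\in(0,1)$, the value is thus at least $(1-\varepsilon')\Delta/r$ with probability at least $\varepsilon'/r$. The best of $\lceil\ln^{2}m\rceil$ runs reaches this value with probability $1-o(1)$.

Since $\phi/(\kappa-\varepsilon)>\gamma$, we can choose $\varepsilon'$ so that
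$$
(1-\varepsilon')^{2}\phi/(\kappa-\varepsilon)>(1+\varepsilon')\gamma.
$$
We run the algorithm on the matrix of Theorem~\ref{T-gap}, constructed with $\varepsilon'$. With probability $1-o(1)$, the best value found is at least the left side for a satisfiable formula, and at most the right side for a negative one. This solves the NP-hard problem of Theorem~\ref{T-PCP} in randomized time $N^{O(\log\log\log N)}$.
\end{proof}

The growth of $T$ was used only for the last term of \eqref{E-tail}. If $T>I$ is a constant, the reduction takes polynomial time. A negative formula then gives $\Delta\leq(1+\varepsilon)\gamma+Ke^{-\alpha2^{T}/16}\ln m$, and the bound for satisfiable formulas is unchanged. Taking $T$ large, we obtain the next result.

\begin{corollary}
Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm for problem \eqref{P-main} has a constant ratio.
\end{corollary}

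\section{Application to project scheduling}\label{S-Aps}

\subsection{Representation and solution of problems}

With both kinds of constraints from Section~\ref{S-Me}, the scheduling problem is to
\begin{equation}
\begin{aligned}
&\text{maximize}&&\Phi(\bm{A}\otimes\bm{x}),
\\
&\text{subject to}&&\bm{C}\otimes\bm{x}\leq\bm{x}.
\end{aligned}
\label{P-sched}
\end{equation}
Missing time lags are set to $-\infty$. To spread the initiation times instead, one takes $\bm{A}$ to be the max-plus identity matrix.

\begin{corollary}
Suppose that $\bm{C}$ has no cycle of positive weight, and that $\bm{D}=\bm{A}\otimes\bm{C}^{\ast}$ has finite entries. Let $\bm{u}\in\mathbb{R}^{n}$ be the direct solution for $\bm{D}$. Then $\bm{x}=\bm{C}^{\ast}\otimes\bm{u}$ solves problem \eqref{P-sched} with ratio $(\kappa+o(1))\ln m$. This ratio is best possible in the sense of Theorem~\ref{T-main}.
\end{corollary}
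\begin{proof}
The substitution $\bm{x}=\bm{C}^{\ast}\otimes\bm{u}$ turns \eqref{P-sched} into problem \eqref{P-main} for $\bm{D}$. Conversely, \eqref{P-main} is the case of \eqref{P-sched} without start-start constraints.
\end{proof}

The matrices in Theorem~\ref{T-gap} are rectangular, with $n=m^{O(1)}$. Repeating every row $n$ times and every column $m$ times makes them square without changing $\Delta$. For square matrices the threshold therefore still has logarithmic order, although we do not determine its constant. The hardness proof uses start-finish constraints, and it does not cover the spreading of initiation times under start-start constraints alone.

\subsection{Numerical example}

Let $m=n$ be even, with $a_{ii}=1$ and $a_{ij}=0$ for $i\ne j$. Each activity takes one unit of time, and none can be completed before all have been initiated. We take $\Phi$ to be the mean difference.

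The maximum range is $1$, and it is attained by every vector \eqref{E-x1}. Such a schedule completes $m-1$ activities simultaneously, and its mean difference is $V=2(m-1)/m^{2}$. The optimal value is $\Delta=1/2$, attained when half of the initiation times are $0$ and the others are $-1$.

All column medians are zero, $\bm{h}$ is the vector of ones, and $d=1$. Lemma~\ref{L-upper} gives the bound $1/2+4V$, which is asymptotically exact. The vector \eqref{E-x3} has components $x_{i}=\beta G_{i}$ and yields the completion times
$$
y_{i}=\max\{1+\beta G_{i},\ \beta\max_{j}G_{j}\}.
$$
Since $|y_{i}-y_{l}|\leq\beta|G_{i}-G_{l}|$, the expected mean difference is at most $2\beta\ln2$. Together with Lemma~\ref{L-lower}, this shows that it equals $(2+o(1))/\log_{2}m$. The random schedule improves on the vectors \eqref{E-x1} by a factor of order $m/\log m$. Its ratio is asymptotically $\frac{1}{4}\log_{2}m$, the threshold of Corollary~\ref{C-cases}.

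\begin{thebibliography}{99}

\bibitem{Alon1998}
N.~Alon, R.~Boppana, and J.~Spencer, ``An asymptotic isoperimetric inequality,'' \emph{Geom. Funct. Anal.} \textbf{8} (1998) 411--436.

\bibitem{Arora1998}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy, ``Proof verification and the hardness of approximation problems,'' \emph{J. ACM} \textbf{45} (1998) 501--555.

\bibitem{AroraSafra1998}
S.~Arora and S.~Safra, ``Probabilistic checking of proofs: A new characterization of NP,'' \emph{J. ACM} \textbf{45} (1998) 70--122.

\bibitem{Bourgain1985}
J.~Bourgain, ``On Lipschitz embedding of finite metric spaces in Hilbert space,'' \emph{Israel J. Math.} \textbf{52} (1985) 46--52.

\bibitem{Butkovic2010}
P.~Butkovi\v{c}, \emph{Max-linear Systems: Theory and Algorithms}. Springer, 2010.

\bibitem{ButkovicTam2009}
P.~Butkovi\v{c} and K.~P. Tam, ``On some properties of the image set of a max-linear mapping,'' \emph{Contemp. Math.} \textbf{495} (2009) 115--126.

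\bibitem{Devroye1996}
L.~Devroye, L.~Gy\"{o}rfi, and G.~Lugosi, \emph{A Probabilistic Theory of Pattern Recognition}. Springer, 1996.

\bibitem{Farhadi2020}
M.~Farhadi, A.~Louis, M.~Singh, and P.~Tetali, ``$\lambda_{\infty}$ \& maximum variance embedding: Measuring and optimizing connectivity of a graph metric,'' arXiv:2003.05582.

\bibitem{Feige1998}
U.~Feige, ``A threshold of $\ln n$ for approximating set cover,'' \emph{J. ACM} \textbf{45} (1998) 634--652.

\bibitem{GaubertMacCaig2017}
S.~Gaubert and M.~MacCaig, ``Approximating the volume of tropical polytopes is difficult,'' arXiv:1706.06467.

\bibitem{Grechuk2009}
B.~Grechuk, A.~Molyboha, and M.~Zabarankin, ``Maximum entropy principle with general deviation measures,'' \emph{Math. Oper. Res.} \textbf{34} (2009) 445--467.

\bibitem{GuruswamiLee2017}
V.~Guruswami and E.~Lee, ``Nearly optimal NP-hardness of unique coverage,'' \emph{SIAM J. Comput.} \textbf{46} (2017) 1018--1028.

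\bibitem{Khot2002}
S.~Khot, ``Hardness results for coloring 3-colorable 3-uniform hypergraphs,'' in \emph{Proc. 43rd IEEE FOCS}, 2002, 23--32.

\bibitem{Krivulin2013}
N.~Krivulin, ``A maximization problem in tropical mathematics: A complete solution and application examples,'' arXiv:1304.7461.

\bibitem{Krivulin2014}
N.~Krivulin, ``Tropical optimization problems,'' arXiv:1408.0313.

\bibitem{Krivulin2015}
N.~Krivulin, ``Algebraic solution of tropical optimization problems via matrix sparsification with application to scheduling,'' arXiv:1504.02602.

\bibitem{LeightonRao1999}
T.~Leighton and S.~Rao, ``Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms,'' \emph{J. ACM} \textbf{46} (1999) 787--832.

\bibitem{Lund1994}
C.~Lund and M.~Yannakakis, ``On the hardness of approximating minimization problems,'' \emph{J. ACM} \textbf{41} (1994) 960--981.

\bibitem{Miller2013}
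G.~L. Miller, R.~Peng, and S.~C. Xu, ``Parallel graph decompositions using random shifts,'' in \emph{Proc. 25th ACM SPAA}, 2013, 196--203.

\bibitem{Raz1998}
R.~Raz, ``A parallel repetition theorem,'' \emph{SIAM J. Comput.} \textbf{27} (1998) 763--803.

\bibitem{Rockafellar2006}
R.~T. Rockafellar, S.~Uryasev, and M.~Zabarankin, ``Generalized deviations in risk analysis,'' \emph{Finance Stoch.} \textbf{10} (2006) 51--74.

\bibitem{Yellott1977}
J.~I. Yellott, ``The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution,'' \emph{J. Math. Psych.} \textbf{15} (1977) 109--144.

\bibitem{Zuckerman1996}
D.~Zuckerman, ``On unapproximable versions of NP-complete problems,'' \emph{SIAM J. Comput.} \textbf{25} (1996) 1293--1304.

\end{thebibliography}

\end{document}
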